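# The effort required to compute the power function of a Monte Carlo test with guaranteed precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, for every statistical model and up to a power of $\log N$, how precisely the whole power function of a test can be computed from $N$ runs of the test. The test is a black box and may be randomized, as bootstrap and permutation tests are. Let $e_k$ be the $k$th entropy number of the set of all power functions in the model, and put $\eta_N=\max_{k\le N}e_k\sqrt{k/N}$. No sequential algorithm can guarantee a simultaneous confidence band narrower than $\eta_N/5$. Conversely, there is always a single distribution for the simulated datasets, and a fixed system of weights, that give a band of width $O(\eta_N\log^{7/2}N)$. The constant is absolute, and no smoothness, domination or bound on likelihood ratios is assumed. In particular, choosing the datasets adaptively gains at most a logarithmic factor. We deduce bounds on the number of resamples for tests defined by exact $p$-values. For models with one parameter per observation, the effort grows at an exponential rate equal to the Shannon capacity.

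## 1. Introduction

Let $(P_\theta:\theta\in\Theta)$ be a known family of distributions on a measurable space $\mathcal X$, and let $\phi:\mathcal X\to[0,1]$ be an unknown measurable function. We can learn about $\phi$ only through *runs*: a run at a point $x$ of our choice returns a fresh Bernoulli$(\phi(x))$ variable. The aim is a band of width at most $\Delta$ that, with probability at least $1-\gamma$, contains
$$\beta_\phi(\theta)=\int\phi\,\mathrm dP_\theta\qquad\text{for all }\theta\in\Theta\text{ simultaneously.}$$
This guarantee must hold for every $\phi$.

In a simulation study, $x$ is a dataset, $\phi(x)$ is the probability that a test rejects on it, and $\beta_\phi$ is the power function. A band for $\beta_\phi$ bounds the size of the test over a composite null hypothesis and its power against every alternative. For a complicated resampling test, little is known about $\phi$, which is why we assume nothing about it.

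Gandy and Rubin-Delanchy [11] gave an algorithm with this kind of guarantee for the power of a Monte Carlo test at one distribution. The cost of such one-distribution problems has since been studied by Giles and Haji-Ali [12] and by Lee and Valiant [19]. A result at one distribution does not, however, show that a test is valid, or that it is better than another test.

The usual remedy is to repeat the simulation on a grid, using about $\Delta^{-2}$ runs at each point. Sklar [22] shows how to control the error between grid points in exponential families. It has long been known that samples can instead be shared between parameter values [9], for example by reweighting. Heinrich and Sindambiwe [15] found optimal rates for parametric integration over smoothness classes. Chatterjee and Diaconis [7] found the sample size needed to reweight a given proposal to a given target.

The closest general result we know of is due to Hu, Peale and Reingold [16], in learning theory. In our terms, they prescribe the distribution of the datasets and assume uniformly bounded weights. They then characterize the sample size by metric entropy, up to factors polynomial in $1/\Delta$. This leaves open the dependence on $\Delta$, the choice of sampling distribution, and the treatment of large likelihood ratios. Nor is it clear that a fixed sampling distribution is adequate. Answering a question of Novak [20], Heinrich [14] found linear Monte Carlo problems in which adaptive sampling improves the error by a power of the sample size.

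We settle these questions for all models, up to logarithmic factors. Let $H(\delta)$ be the logarithm of the number of balls of radius $\delta$, in supremum norm, needed to cover the set of all power functions. Apart from logarithmic factors in the effort and in $\Delta$, the minimal number of runs is
$$\sup_{\delta\ge\Delta}\;(\delta/\Delta)^2H(\delta),$$
and it is attained by reweighting one independent sample. The lower bound is a routine application of Fano's inequality. The main work is the upper bound, because $H$ makes no reference to a sampling distribution.

Section 2 gives the algorithm and the two bounds. Section 3 treats tests defined by exact $p$-values, which is the setting of [11]. Section 4 contains examples. All proofs are in the Appendix.

## 2. The basic algorithm

### 2.1. Description

Let $\mathcal B$ be the set of functions $\beta_\phi$ as $\phi$ ranges over all tests. Its $k$th entropy number $e_k$ is the infimum of the radii for which $2^{k-1}$ balls in supremum norm cover $\mathcal B$. Define
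$$\eta_N=\max_{1\le k\le N}e_k\sqrt{k/N}. \tag{2.1}$$
The constants $0$ and $1$ are power functions, so $e_1=1/2$ and $\eta_N\ge1/(2\sqrt N)$.

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. For every model and every $N\ge2$, there are a distribution $\mu$ on $\mathcal X$ and bounded measurable functions $f_\theta$, only finitely many of them distinct, such that the following holds for every test $\phi$. Draw $X_1,\dots,X_N$ independently from $\mu$, let $Y_i$ be the outcome of a run at $X_i$, and put*
$$\hat\beta(\theta)=\frac1N\sum_{i=1}^Nf_\theta(X_i)Y_i. \tag{2.2}$$
*Then*
$$\mathrm E\sup_{\theta\in\Theta}|\hat\beta(\theta)-\beta_\phi(\theta)|\le\varepsilon_N:=C_0(\log N)^{7/2}\eta_N.$$

The usual median device turns this into a band.

**Algorithm 1.**

1. Choose $N$ with $8\varepsilon_N\le\Delta$, and an odd integer $R\ge8\log(1/\gamma)$.
2. Compute $R$ independent copies of (2.2), and let $\tilde\beta$ be their pointwise median.
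3. Report the band $\tilde\beta\pm4\varepsilon_N$.

By Markov's inequality, each copy is uniformly within $4\varepsilon_N$ of $\beta_\phi$ with probability at least $3/4$. The band is correct if a majority of the copies are this close. By Hoeffding's inequality, this fails with probability at most $\mathrm e^{-R/8}\le\gamma$.

### 2.2. Minimal effort

A general algorithm may be randomized, may choose each dataset using all earlier outcomes, and may stop at a random time. Its *effort* is the supremum over tests of the expected number of runs.

**Theorem 2.2.** *Suppose that an algorithm has effort at most $N$ and, for every test, reports a band of width at most $\Delta$ with simultaneous coverage probability at least $3/4$. Then $\Delta\ge\eta_N/5$. If every $P_\theta$ is atomless, the conclusion holds even when only nonrandomized tests are considered.*

Write $\Delta_N$ for the infimum of the widths attainable with effort $N$ and coverage probability $3/4$. The two theorems give, for every model,
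$$\tfrac15\,\eta_N\le\Delta_N\le8C_0(\log N)^{7/2}\,\eta_N. \tag{2.3}$$
The upper bound uses a fixed design and an estimator that is linear in the outcomes. Thus neither adaptive sampling nor nonlinear estimation can gain a power of $N$, in contrast to the problems of [14].

The logarithmic factor in (2.3) cannot be removed entirely. Let the model consist of $d$ distinct point masses. Then $\mathcal B=[0,1]^d$ and $\eta_N=O(\sqrt{d/N})$. If $\phi$ takes values in $\{1/4,3/4\}$, a band of width less than $1/2$ recovers $d$ bits from queries that are each wrong with probability $1/4$. Even finding the parity of these bits, with error probability $1/3$, takes order $d\log d$ queries [8]. Truncating the algorithm after $12N$ runs therefore shows that $\Delta_N\ge1/2$ when $N$ is a small multiple of $d\log d$. There, $\Delta_N/\eta_N$ is at least of order $\sqrt{\log N}$.

### 2.3. Outline of the construction

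The uniform error of a reweighted estimator depends on the variance of the weights multiplied by the information needed to describe them. A distribution concentrated on a fraction $1/m$ of the sample space has weights with variance of order $m$. To reach the bound (2.1), we must therefore describe it with about $H/m$ units of information, where a covering argument would use $H$.

We obtain the factor $1/m$ by averaging $m$ independently chosen members of the model and describing only their average. One description then serves all $m$ members, so it carries at most $H/m$ information about each. Repeating this with new companions reveals where a given member stands out from the background. Lemma A.3 makes this precise. Chaining then gives a design for each prior on $\Theta$, and a minimax argument merges these designs into one.

Several ingredients are borrowed. Recovering large coordinates from repeated random superpositions is the idea of the count sketch [6]. Sharing information among independent inputs is the direct-sum argument of [4]. Halving a residual repeatedly is familiar from entropy duality [1]. Chaining with information in place of cardinality comes from [2, 3], and truncating each link of a chain goes back to [21]. A maximum over scales resembling (2.1) occurs in private query release [5].

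## 3. Tests defined by exact $p$-values

Theorem 2.1 applies directly to a bootstrap or permutation test with a given number of resamples. In [11], the target is instead the power of the test that rejects when the exact $p$-value $p(x)$ is at most $\alpha\in(0,1)$. The power function is then
$$\beta(\theta)=P_\theta(p\le\alpha).$$
A resample at $x$ returns a Bernoulli$(p(x))$ variable, and effort is now counted in resamples. For a given $\Delta\in(0,1)$, say that $p$ has *margin* $h\in(0,1)$ if
$$\sup_\theta P_\theta(|p-\alpha|<h)\le\Delta/4.$$

**Theorem 3.1.**

(i) *Let $\varepsilon_N\le\Delta/64$ and $\gamma\in(0,1)$. There is an algorithm that, for every measurable $p$, reports a band failing to cover $\beta$ with probability at most $\gamma$. If $p$ has margin $h$, it reports a band of width at most $\Delta$ after an expected number of resamples of order at most*
$$Nh^{-2}\log(2/\Delta)\log\{2/(\gamma h)\}.$$
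*The algorithm does not need to know $h$.*

(ii) *Let every $P_\theta$ be atomless, let $h\le\min(\alpha,1-\alpha)/2$, and let $\Delta<\eta_N/5$. Suppose that an algorithm attains width $\Delta$ and coverage probability $3/4$ for every $p$ with margin $h$. Then, for some such $p$, its expected number of resamples is at least $\alpha(1-\alpha)N/(16h^2)$.*

For fixed $\alpha$, and up to logarithmic factors, the worst-case cost is thus the number of runs from Section 2 multiplied by $h^{-2}$. For a single distribution this is the order $\Delta^{-2}h^{-2}$ found in [19]. As in [11], validity requires no assumption on the test, and the margin affects only the running time. Some margin always exists if the Hölder condition of [11] holds uniformly in $\theta$.

## 4. Examples

### 4.1. Finitely many parameters

Let $\Theta=[0,1]^q$, and suppose that $\theta\mapsto P_\theta$ is Hölder continuous in total variation with exponent $\xi\in(0,1]$. The supports may depend on $\theta$, and likelihood ratios may have infinite variance.

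All power functions then lie in one Hölder ball, so $e_k=O(k^{-\xi/q})$ by [18]. For fixed $\gamma$, Algorithm 1 needs
$$\Delta^{-\max(2,\,q/\xi)}$$
runs, up to logarithmic factors. Separate simulations on a grid of spacing $\Delta^{1/\xi}$ use $\Delta^{-2-q/\xi}$ runs. In particular, for any Lipschitz family with at most two parameters, the whole power function costs only a logarithmic factor more than its value at one point.

### 4.2. One parameter per observation

Let $(V_a:a\in A)$ be a finite family of distributions on a finite set. Take $\Theta=A^d$ and $P_\theta=V_{\theta_1}\otimes\dots\otimes V_{\theta_d}$. This models a null hypothesis with a separate nuisance parameter in each of $d$ strata. The Shannon capacity of the family, in nats, is [10]
$$\mathrm{Cap}=\min_Q\max_{a\in A}\mathrm{KL}(V_a\,\|\,Q).$$

**Theorem 4.1.** *Fix $\Delta\in(0,1)$ and $\gamma\in(0,1/4]$. The minimal effort for a band for $\beta_\phi$ of width $\Delta$ and coverage probability $1-\gamma$ is $\exp\{d\,\mathrm{Cap}+o(d)\}$. The same holds for a confidence interval of length $\Delta$ for the size $\max_\theta\beta_\phi(\theta)$.*

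In this model the design is explicit, and the proof combines standard arguments from channel coding and importance sampling [7, 10, 13]. Computing the size alone is, to exponential order, as hard as computing the whole power function.

## 5. Conclusions

Up to logarithmic factors, the cost of computing a power function with guaranteed precision depends on the model only through the metric entropy of its power functions. One simulation design, chosen without reference to the test, attains this cost.

The results count runs of the test. They do not bound the work needed to find $\mu$ and the weights, and the constant $C_0$ given by the proof is far too large for practical use. An efficient construction would be valuable.

Several other questions remain. The best exponent of the logarithm in (2.3) lies between $1/2$ and $7/2$. Theorem 3.1 is sharp only in the worst case over a margin class, and multilevel methods such as [12] may do better when the $p$-values have a density. Finally, we have not characterized the cost of computing the size alone in general models.

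## Appendix A: Construction of the design

Throughout this appendix,
$$L=\lceil\log_2N\rceil,\qquad m_0=4^L\ge N^2,\qquad\eta=5\eta_N.$$
Write $\mathrm{cl}_b(z)=\max\{-b,\min(z,b)\}$ and $\mathrm{cl}=\mathrm{cl}_1$. Mutual information is denoted by $I(\cdot\,;\cdot)$. All implied constants are absolute.

### A.1. Reduction to a finite model

Since $e_N\le\eta_N$, finitely many power functions form a $3\eta_N$-net of $\mathcal B$. Split $\Theta$ into finitely many classes on which each of them varies by at most $\eta_N$. Every power function then varies by at most $7\eta_N$ on each class. At this cost in the error, we keep one parameter from each class and assume that $\Theta$ is finite.

Let $\bar P$ be the average of the $P_\theta$. The densities $\mathrm dP_\theta/\mathrm d\bar P$ are bounded, so $\mathcal X$ has a finite partition on whose cells each density varies by at most $\eta_N$. Discard the null cells. Replacing $P_\theta$ by $\sum_SP_\theta(S)\bar P(\cdot\mid S)$, where $S$ ranges over the cells, changes any power by at most $\eta_N$.

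We may now treat the cells as sample points, a run at $S$ being a run at a point drawn from $\bar P(\cdot\mid S)$. The power functions of this finite model are restrictions of members of $\mathcal B$, so its entropy numbers are at most $e_k$. Hence we may assume that $\mathcal X$ is finite too.

Regard measures as vectors in $\mathbb R^{\mathcal X}$, with the usual inner product and $\ell_1$ norm $|\cdot|_1$. Put
$$T=\{\pm P_\theta:\theta\in\Theta\},\qquad K=\operatorname{conv}T,\qquad\|g\|=\max_{t\in T}\langle t,g\rangle.$$
The entropy numbers enter only through the following fact.

**(P)** *For every $\delta\ge\eta$, the cube $[-1,1]^{\mathcal X}$ can be partitioned into at most $\exp(N\eta^2/\delta^2)$ sets of $\|\cdot\|$-diameter at most $\delta$.*

Indeed, $k=\lceil N\eta^2/\delta^2\rceil$ is at most $N$, so $e_k\le\delta/5$ by (2.1). Cover $\mathcal B$ by $2^{k-1}$ balls of radius $\delta/4$ and apply the map $\phi\mapsto2\phi-1$.

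### A.2. Preliminary lemmas

In Sections A.2 and A.3, all random objects take finitely many values. For an integer $m\ge1$, a real random variable $Y$ and a random vector $r\in\mathbb R^{\mathcal X}$, define
$$[Y]_m=\min_{Y=Y'+Y''}\Big\{\mathrm E|Y'|+\big(\mathrm EY''^2/m\big)^{1/2}\Big\},\qquad D_m(r)=\sum_x[r(x)]_m.$$
The functional $[\cdot]_m$ is a norm. It is monotone in $|Y|$, nonincreasing in $m$, and not increased by conditional expectation. Also $[Y]_1=\mathrm E|Y|$ and $[Y]_m\le\sqrt2\,[Y]_{2m}$. Its connection with sums of $m$ independent variables is classical [17]; we prove the parts we need.

**Lemma A.1.** *Suppose that $[Y]_m\le\sigma$.*

(i) *$\mathrm E|Y-\mathrm{cl}_{m\sigma}(Y)|\le2\sigma$ and $\mathrm E\,\mathrm{cl}_{m\sigma}(Y)^2\le4m\sigma^2$.*

(ii) *If $\mathrm EY=0$, the sum of $\ell$ independent copies of $Y$ has mean absolute value at most $\max(2\ell,\sqrt{\ell m})\,\sigma$.*

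(iii) *Every random element $r$ of $K$ satisfies $D_{m_0}(r)\le12\eta$.*

*Proof.* We may assume $\sigma>0$. Take an optimal decomposition $Y=Y'+Y''$. Part (i) follows from
$$(|Y|-m\sigma)_+\le|Y'|+\frac{Y''^2}{4m\sigma},\qquad|\mathrm{cl}_{m\sigma}(Y)|\le(m\sigma|Y'|)^{1/2}+|Y''|.$$
For (ii), center $Y'$ and $Y''$. The mean absolute value of the sum is then at most $2\ell\,\mathrm E|Y'|+(\ell\,\mathrm EY''^2)^{1/2}$.

For (iii), duality between sums and intersections of normed spaces gives $[Y]_m=\mathrm EYV$ for some $V$ with $|V|\le1$, $\mathrm EV^2\le1/m$ and $YV\ge0$. Take $m$ independent copies $(Y_i,V_i)$ and independent random signs $\xi_i$. The event $B_i=\{\sum_{j\ne i}V_j^2\le2\}$ has probability at least $1/2$ and is independent of $(Y_i,V_i)$. If any $B_i$ occurs, then $\sum_jV_j^2\le3$. By the Cauchy–Schwarz and Khintchine inequalities,
$$\frac m2[Y]_m\le\mathrm E\sum_iY_iV_i\mathbb I_{B_i}\le\sqrt3\,\mathrm E\Big(\sum_iY_i^2\Big)^{1/2}\le3\,\mathrm E\Big|\sum_i\xi_iY_i\Big|.$$
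Apply this to each coordinate of $r$, with $m=m_0$. It gives $D_{m_0}(r)\le6\,\mathrm E|v|_1$, where $v=m_0^{-1}\sum_i\xi_ir_i\in K$ and the $r_i$ are independent copies of $r$.

By (P) with $\delta=\eta$, the cube has a subset $\mathcal G$ of size at most $\mathrm e^N$ such that $|v|_1\le\eta+\max_{g\in\mathcal G}\langle v,g\rangle$. Since $|\langle r_i,g\rangle|\le1$, the sub-Gaussian maximal inequality bounds the mean of this maximum by $\sqrt{2N/m_0}\le\eta$. ∎

**Lemma A.2.** *Let $\tau\in[0,\infty)^{\mathcal X}$ and $\delta\ge\eta$. For $v\in K$ put $\psi_v(x)=\mathrm{cl}(v(x)/\tau(x))$, with $\psi_v(x)=0$ if $\tau(x)=0$. There is a map $G:K\to[-1,1]^{\mathcal X}$, taking at most $\exp(N\eta^2/\delta^2)$ values, such that*
$$\sum_x\tau(x)\{G(v)(x)-\psi_v(x)\}^2\le2\delta\qquad\text{for all }v\in K.$$

*Proof.* In each set of the partition (P) that contains some $\psi_v$, fix one such vector. Let $G(v)=\psi_{v'}$ be the vector fixed in the set containing $\psi_v$. Because $\mathrm{cl}$ is nondecreasing and 1-Lipschitz,
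$$\sum_x\tau(x)\{\psi_v(x)-\psi_{v'}(x)\}^2\le\langle v-v',\psi_v-\psi_{v'}\rangle\le2\|\psi_v-\psi_{v'}\|\le2\delta.\qquad∎$$

### A.3. Descriptions with little information

**Lemma A.3.** *There is an absolute constant $C_1\ge240$ with the following property. Let $1\le m\le m_0$, and let $r$ be a random element of $K$ with $\mathrm Er=0$ and $D:=D_m(r)\ge C_1L\eta$. Then there is a random vector $\hat r$, jointly distributed with $r$, such that*
$$D_m(r-\hat r)\le\frac D4,\qquad I(r;\hat r)\le\frac{C_1L^4N\eta^2}{mD^2}.$$

*Proof.* Put $\sigma(x)=[r(x)]_m$, so that $\sum_x\sigma(x)=D$. Where $\sigma(x)=0$ we have $r(x)=0$, and we set $\hat r(x)=0$. Elsewhere let $Z(x)=r(x)/(m\sigma(x))$, so that $[Z(x)]_m=1/m$.

Let $\kappa=2^{-10}$ and $\zeta=\kappa^6/L$. Let $\mathcal A$ be the set of integer powers of two in $[\kappa/\sqrt m,\,m_0]$. It has at most $14L$ elements. We estimate $\mathrm{cl}(Z/a)$ for each $a\in\mathcal A$ and then combine the estimates.

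*Step 1: one message.* Fix $a\in\mathcal A$. Put $n_a=m\min(a,a^2)$ and $\ell=\lceil\kappa^2n_a\rceil$. Then
$$\kappa^2\le n_a\le m_0^2,\qquad\ell-1\le\kappa^2n_a\le\ell\le2\kappa^{-2}n_a. \tag{A.1}$$
Let $r_1=r$, let $r_2,\dots,r_\ell$ be independent copies of $r$, and let $v\in K$ be the average of $r_1,\dots,r_\ell$. Apply Lemma A.2 with
$$\tau(x)=am\sigma(x)/\ell,\qquad\delta=\zeta amD/\ell.$$
This is allowed when $C_1$ is large, because (A.1) gives $\delta\ge\zeta\kappa^2D/2$.

Write $g=G(v)$, $\psi=\psi_v$ and $u=g-\psi$, and call $g$ a *message*. With $Z_i$ defined from $r_i$ as $Z$ is from $r$,
$$\psi(x)=\mathrm{cl}\Big(\frac1a\sum_{i=1}^\ell Z_i(x)\Big),\qquad\sum_x\sigma(x)u(x)^2\le2\zeta D. \tag{A.2}$$
The $r_i$ are independent and identically distributed, and $g$ is a symmetric function of them. Hence
$$\ell\,I(r;g)=\sum_iI(r_i;g)\le I(r_1,\dots,r_\ell;g)\le N\eta^2/\delta^2.$$
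Using $\ell\le2\kappa^{-2}ma^2$, we obtain
$$I(r;g)\le\frac{2N\eta^2}{\kappa^2\zeta^2mD^2}. \tag{A.3}$$

*Step 2: decoding.* Decompose
$$\mathrm E[g(x)\mid r]-\mathrm Eu(x)=\mathrm E[\psi(x)\mid r]+\{\mathrm E[u(x)\mid r]-\mathrm Eu(x)\}.$$
By (A.1), (A.2) and Lemma A.1(ii), the first term on the right differs from $\mathrm{cl}(Z(x)/a)$ by at most
$$\frac1a\max\Big\{\frac{2(\ell-1)}m,\sqrt{\frac{\ell-1}m}\Big\}\le\kappa.$$
For the second term, the $\ell$ variables $\mathrm E[u(x)\mid r_i]-\mathrm Eu(x)$ are the projections of $u(x)$ onto mutually orthogonal subspaces. By symmetry their variances are equal, so each is at most $\mathrm Eu(x)^2/\ell$. The second term therefore exceeds $\kappa$ in absolute value with probability at most $\mathrm Eu(x)^2/(\kappa^2\ell)$.

Now generate $J$ messages, keeping $r_1=r$ and redrawing $r_2,\dots,r_\ell$ each time. Let $\bar g$ be their average. By Hoeffding's inequality we can take $J=O(L)$ and have
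$$\mathrm P\{|\bar g(x)-\mathrm E[g(x)\mid r]|>\kappa\}\le\zeta/m_0^2.$$
Set $h_a(x)=\mathrm{cl}(\bar g(x)-\mathrm Eu(x))$, and let $B_a(x)$ be the event that $|h_a(x)-\mathrm{cl}(Z(x)/a)|>3\kappa$. The three bounds just obtained, with (A.1) and (A.2), give
$$\sum_x\sigma(x)\mathrm P(B_a(x))\le\frac{2\zeta D}{\kappa^2\ell}+\frac{\zeta D}{m_0^2}\le\frac{3\kappa^2D}{Ln_a}. \tag{A.4}$$

*Step 3: combining the scales.* Carry out Steps 1 and 2 for all $a\in\mathcal A$, independently given $r$. Let $s(z)=\operatorname{sign}(z)(|z|-1/2)_+$, and define
$$\hat Z(x)=\sum_{a\in\mathcal A}a\,s(h_a(x)),\qquad\hat r(x)=m\sigma(x)\hat Z(x).$$
We drop the argument $x$ for a moment. Since $a\,s(\mathrm{cl}(Z/a))=\mathrm{cl}_a(Z)-\mathrm{cl}_{a/2}(Z)$, the sum of these terms over $\mathcal A$ telescopes. It differs from $Z$ by at most $\kappa/\sqrt m+(|Z|-m_0)_+$.

Outside $B_a$, replacing $\mathrm{cl}(Z/a)$ by $h_a$ changes the term at scale $a$ by at most $3\kappa a$. It does not change it at all if $|Z|\le a/4$. On $B_a$ the change is at most $a$. The powers of two below $4|Z|$ sum to at most $8|Z|$, so
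$$|Z-\hat Z|\le\frac\kappa{\sqrt m}+24\kappa|Z|+(|Z|-m_0)_++\sum_{a\ge1}a\mathbb I_{B_a}+\sum_{a<1}a\mathbb I_{B_a}.$$
Multiply by $m\sigma(x)$, apply $[\cdot]_m$ and sum over $x$. The five terms contribute as follows.

- The first two contribute at most $25\kappa D$ together.
- The third contributes at most $2D_{m_0}(r)\le24\eta$. This follows from Lemma A.1(i) and (iii), since $m\sigma(x)\ge[r(x)]_{m_0}$.
- For the fourth, use $[Y]_m\le\mathrm E|Y|$ and $n_a=ma$. By (A.4), it contributes at most $42\kappa^2D\le\kappa D$.
- For the fifth, use $[Y]_m\le(\mathrm EY^2/m)^{1/2}$, $n_a=ma^2$ and $(\sum_{a<1}a\mathbb I_{B_a})^2\le4\sum_{a<1}a^2\mathbb I_{B_a}$. By the Cauchy–Schwarz inequality and (A.4), it contributes at most
$$\Big\{4D\sum_{a<1}n_a\sum_x\sigma(x)\mathrm P(B_a(x))\Big\}^{1/2}\le13\kappa D.$$

Thus $D_m(r-\hat r)\le39\kappa D+24\eta\le D/4$.

Finally, $\hat r$ is a function of $O(L^2)$ messages that are independent given $r$. So $I(r;\hat r)$ is at most the sum of their bounds (A.3), which is $O(L^4N\eta^2/(mD^2))$. ∎

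From now on let $\rho=3C_1L^{5/2}\eta$.

**Lemma A.4.** *For every random element $t$ of $T$ and every $1\le m\le m_0$, there is a jointly distributed random vector $\hat t$ with*
$$D_m(t-\hat t)\le\rho,\qquad I(t;\hat t)\le N/(Lm).$$

*Proof.* We build a list $U$, initially empty. Let $r=(t-\mathrm E[t\mid U])/2$, which is a centered element of $K$. While $D=D_m(r)>\rho/2$, draw the vector $\hat r$ of Lemma A.3 from its conditional distribution given $r$, using fresh randomness, and append it to $U$.

The new value of $r$ is
$$(r-\hat r)-\mathrm E[r-\hat r\mid U,\hat r],$$
so each step at least halves $D$. The step increases $I(t;U)$ by
$$I(t;\hat r\mid U)\le I(t,U;\hat r)=I(r;\hat r).$$
The values of $D^{-2}$ over all steps sum to at most $16/(3\rho^2)$. At termination, therefore,
$$I(t;U)\le\frac{16\,C_1L^4N\eta^2}{3m\rho^2}\le\frac N{Lm}.$$
Take $\hat t=\mathrm E[t\mid U]$. ∎

### A.4. From descriptions to weights

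Let $\mu$ be a probability vector with positive entries, and put $q_\mu(v)=\sum_xv(x)^2/(N\mu(x))$. Call a random vector $W$ a *$\mu$-noise* if
$$\log\mathrm E\,\mathrm e^{\langle W,v\rangle}\le q_\mu(v)\qquad\text{whenever }|v(x)|\le N\mu(x)\text{ for all }x.$$
A *scheme* consists of such a $\mu$, vectors $(w_t:t\in T)$ and numbers $c_t\ge0$ such that
$$\mathrm E\max_{t\in T}\{\langle W,w_t\rangle-c_t\}\le0\qquad\text{for every }\mu\text{-noise }W.$$
Its *cost* at $t$ is $c_t+|t-w_t|_1$.

**Lemma A.5.** *For every distribution on $T$ with full support, there is a scheme whose mean cost is at most $61L\rho$.*

*Proof.* Let $t$ have the given distribution. For $j=1,\dots,2L$, let $m_j=m_02^{-j}$ and take $\hat t_j$ from Lemma A.4 with $m=m_j$, independently given $t$. Put $\hat t_0=0$; then $D_{m_0}(t-\hat t_0)\le\rho$ by Lemma A.1(iii). The increments $d_j=\hat t_j-\hat t_{j-1}$ satisfy
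$$D_{m_j}(d_j)\le(1+\sqrt2)\rho<3\rho,\qquad I(t;d_j)\le2N/(Lm_j).$$
Let $\sigma_j(x)=[d_j(x)]_{m_j}$. The strict inequality lets us choose a positive probability vector $\mu$ with
$$\mu(x)\ge\frac1{6L\rho}\sum_j\sigma_j(x).$$
Define
$$d_j'(x)=\mathrm{cl}_{m_j\sigma_j(x)}(d_j(x)),\qquad w_t=\mathrm E\Big[\sum_jd_j'\Bigm|t\Big],\qquad\lambda_j=\frac N{6L\rho\,m_j}.$$
Since $m_{2L}=1$, Lemma A.1(i) gives
$$\mathrm E|t-w_t|_1\le\mathrm E|t-\hat t_{2L}|_1+\sum_j\mathrm E|d_j-d_j'|_1\le13L\rho.$$

Let $\nu_j$ be the law of $d_j'$, and $\nu_{j,t}$ its conditional law given $t$. For each fixed vector $W$, the variational formula for relative entropy gives
$$\int\{\lambda_j\langle W,v\rangle-\lambda_j^2q_\mu(v)\}\,\mathrm d\nu_{j,t}(v)\le\mathrm{KL}(\nu_{j,t}\|\nu_j)+\log\int\mathrm e^{\lambda_j\langle W,v\rangle-\lambda_j^2q_\mu(v)}\,\mathrm d\nu_j(v).$$
The last term does not depend on $t$. Because $|\lambda_jd_j'(x)|\le N\mu(x)$, Jensen's inequality shows that its mean is nonpositive when $W$ is a $\mu$-noise. Dividing by $\lambda_j$ and summing over $j$, we obtain a scheme with
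$$c_t=\sum_j\Big\{\lambda_j^{-1}\mathrm{KL}(\nu_{j,t}\|\nu_j)+\lambda_j\int q_\mu\,\mathrm d\nu_{j,t}\Big\}.$$
Averaged over $t$, the first term in braces is at most $I(t;d_j)/\lambda_j\le12\rho$. By Lemma A.1(i), the average of the second is at most
$$\frac1{6L\rho\,m_j}\sum_x\frac{4m_j\sigma_j(x)^2}{\mu(x)}\le4\sum_x\sigma_j(x)\le12\rho.$$
Hence $\mathrm Ec_t\le48L\rho$. ∎

*Proof of Theorem 2.1.* Costs are nonnegative. Mixing an arbitrary distribution on $T$ equally with the uniform one, we see from Lemma A.5 that it admits a scheme of mean cost at most $122L\rho$.

Let $B=123L\rho$. By the separating hyperplane theorem in $\mathbb R^T$, there are finitely many schemes $(\mu^s,w^s,c^s)$ and probabilities $\omega_s$ such that
$$\sum_s\omega_s\big(c_t^s+|t-w_t^s|_1\big)\le B\qquad\text{for every }t\in T. \tag{A.5}$$
We merge them, using each scheme only at points where the average design samples at least half as often as that scheme does. Put
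$$\mu=\sum_s\omega_s\mu^s,\qquad A_s=\{x:\mu^s(x)\le2\mu(x)\},\qquad\chi(x)=\sum_s\omega_s\mathbb I_{A_s}(x).$$
Markov's inequality gives $\chi\ge1/2$. Define
$$w_t(x)=\frac1{\chi(x)}\sum_s\omega_s\mathbb I_{A_s}(x)w_t^s(x).$$
By (A.5), $|t-w_t|_1\le2B$.

Let $W$ be a $\mu$-noise, and put $W^s=\mathbb I_{A_s}W/(4\chi)$. The multiplier is at most $1/2$ and vanishes unless $\mu^s\le2\mu$, so $W^s$ is a $\mu^s$-noise. Since $\langle W,w_t\rangle=4\sum_s\omega_s\langle W^s,w_t^s\rangle$, (A.5) gives
$$\mathrm E\max_t\langle W,w_t\rangle\le4B+4\sum_s\omega_s\,\mathrm E\max_t\{\langle W^s,w_t^s\rangle-c_t^s\}\le4B.$$
The same bound holds for $-W$, which is also a $\mu$-noise. Thus the vectors $v_\theta=(w_{P_\theta}-w_{-P_\theta})/2$ satisfy
$$|P_\theta-v_\theta|_1\le2B,\qquad\mathrm E\max_\theta|\langle W,v_\theta\rangle|\le4B.$$

Take $f_\theta=v_\theta/\mu$ and, for a given test $\phi$, let
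$$W(x)=\frac1{N\mu(x)}\sum_{i=1}^NY_i\,\mathbb I\{X_i=x\}-\phi(x).$$
If $|v|\le N\mu$, the independent variables $u_i=Y_iv(X_i)/(N\mu(X_i))$ satisfy $|u_i|\le1$, $\mathrm Eu_i=\langle\phi,v\rangle/N$ and $\mathrm Eu_i^2\le q_\mu(v)/N$. As $\mathrm e^u\le1+u+u^2$ for $|u|\le1$, it follows that $W$ is a $\mu$-noise. Finally,
$$\hat\beta(\theta)-\beta_\phi(\theta)=\langle W,v_\theta\rangle+\langle\phi,v_\theta-P_\theta\rangle.$$
The expected uniform error is therefore at most $6B=O(L^{7/2}\eta_N)$. The reduction in Section A.1 adds at most $8\eta_N$. ∎

## Appendix B: Lower bounds

*Proof of Theorems 2.2 and 3.1(ii).* Suppose that $\Delta<\eta_N/5$. Choose $k\le N$ and $e<e_k$ such that $\Delta<be$, where $b=\sqrt{k/N}/5$. There are $n=2^{k-1}+1$ tests $\phi_1,\dots,\phi_n$ whose power functions are pairwise more than $e$ apart on a finite set $\Theta_0$.

Put $\tilde\phi_0=1/2$ and $\tilde\phi_i=1/2+b(\phi_i-1/2)$, and let $\beta_i$ be the power function of $\tilde\phi_i$. Fix $\zeta>0$ with $\Delta+2\zeta<be$. For $i\ge1$, let $E_i$ be the event that the reported band comes within $\zeta$ of $\beta_i(\theta)$ at every $\theta\in\Theta_0$. These events are disjoint.

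It suffices to construct laws $\mathrm P_0,\dots,\mathrm P_n$ for the record of the algorithm such that
$$\mathrm P_i(E_i)\ge0.74,\qquad\mathrm{KL}(\mathrm P_i\|\mathrm P_0)\le b^2N=k/25\qquad(i\ge1). \tag{B.1}$$
Indeed, some $i\ge1$ has $\mathrm P_0(E_i)\le1/n$, and data processing then gives the contradiction
$$\mathrm{KL}(\mathrm P_i\|\mathrm P_0)\ge\mathrm{KL}\{\mathrm{Ber}(0.74)\,\|\,\mathrm{Ber}(1/n)\}\ge\frac{\log n}6\ge\frac{k\log2}{12}>\frac k{25}.$$
For $n=2$, the second inequality is checked directly. For $n\ge3$, use the lower bound $0.74\log n-0.58$ on the Bernoulli divergence.

*Randomized tests.* Let $\mathrm P_i$ be the law under $\tilde\phi_i$. Whatever dataset is chosen, a run contributes at most $4(\tilde\phi_i-1/2)^2\le b^2$ to the divergence. The chain rule gives (B.1).

*Nonrandomized tests.* Suppose that the $P_\theta$ are atomless. Take a finite partition of $\mathcal X$ such that every cell has probability at most $\zeta'$ under each $\theta\in\Theta_0$, and each $\tilde\phi_i$ varies by at most $\zeta'$ on every cell. Under hypothesis $i$, label the cells $1$ or $0$ independently. The probability of label $1$ is the value of $\tilde\phi_i$ at a fixed point of the cell. The test rejects on the cells labeled $1$, and $\mathrm P_i$ is the law averaged over the labels.

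At each $\theta\in\Theta_0$, the power of this test has mean within $\zeta'$ of $\beta_i(\theta)$ and variance at most $\zeta'$. For small $\zeta'$, Chebyshev's inequality gives $\mathrm P_i(E_i)\ge0.74$. The first run in a cell contributes at most $b^2$ to the divergence, and later runs contribute nothing. So (B.1) holds again.

*Exact $p$-values.* Use the same labels, with $p=\alpha-h$ on cells labeled $1$ and $p=\alpha+h$ elsewhere. Every such $p$ has margin $h$.

Given any record, the posterior log odds of a label under hypotheses $i$ and $0$ differ only by the prior log odds. This difference is at most $\log\{(1+b)/(1-b)\}\le4b$, so the posterior probabilities differ by at most $b$. The conditional success probabilities of the next resample therefore differ by at most $2hb$, and both lie in $[\alpha-h,\alpha+h]$.

Bounding relative entropy by the $\chi^2$ divergence, each resample contributes at most $16h^2b^2/\{\alpha(1-\alpha)\}$. If the expected number of resamples were at most $\alpha(1-\alpha)N/(16h^2)$ for every such $p$, (B.1) would follow. ∎

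## Appendix C: Exact $p$-values and capacity

*Proof of Theorem 3.1(i).* At stage $j=1,2,\dots$, let $h_j=2^{-j}$ and $M_j=\lceil h_j^{-2}\log(16/\Delta)\rceil$. Consider the two randomized tests that reject when the average of $M_j$ resamples is at most $\alpha-h_j$ and at most $\alpha+h_j$, respectively. By Hoeffding's inequality, their power functions $\beta_j^-$ and $\beta_j^+$ satisfy
$$\beta_j^--\Delta/16\le\beta\le\beta_j^++\Delta/16.$$
Apply Algorithm 1 to each test with failure probability $\gamma8^{-j}$. On success, the estimates $\tilde\beta_j^\pm$ are uniformly within $\Delta/16$ of $\beta_j^\pm$. Stop and report
$$[\tilde\beta_j^--\Delta/8,\ \tilde\beta_j^++\Delta/8]$$
if its width is at most $\Delta$ for all $\theta$. A union bound over the stages proves the coverage statement.

If $p$ has margin $h\ge2h_j$, Hoeffding's inequality also gives $\beta_j^+-\beta_j^-\le\Delta/4+\Delta/16$. When both estimates succeed, the width is then at most $11\Delta/16$. So for $j\ge\log_2(2/h)$, the algorithm continues beyond stage $j$ with probability at most $2\cdot8^{-j}$. Stage $j$ uses
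$$O\big(N4^j\log(16/\Delta)\{j+\log(1/\gamma)\}\big)$$
resamples. Summing over $j$ gives the stated bound. ∎

*Proof of Theorem 4.1.* A band yields an interval for the size. It therefore suffices to prove the upper bound for bands and the lower bound for the size.

Let $Q$ attain the minimum in the definition of $\mathrm{Cap}$, and fix $R'>R>\mathrm{Cap}$. Use (2.2) with $N=\lceil\mathrm e^{dR'}\rceil$, $\mu=Q^{\otimes d}$ and
$$f_\theta=\frac{P_\theta}\mu\,\mathbb I\Big\{\frac{P_\theta}\mu\le\mathrm e^{dR}\Big\}.$$
Under $P_\theta$, the log likelihood ratio is a sum of $d$ independent, uniformly bounded variables with means at most $\mathrm{Cap}$. Hence the bias tends to zero uniformly in $\theta$ and $\phi$.

Each summand of (2.2), and also its second moment, is at most $\mathrm e^{dR}$. Apply Bernstein's inequality and a union bound over the $|A|^d$ parameters. With probability tending to one, every $\hat\beta(\theta)$ is within $\Delta/4$ of its mean. This proves the upper bound.

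Now fix $R<\mathrm{Cap}$. By the channel coding theorem [10], for large $d$ there are $n\ge\mathrm e^{dR}$ parameters $\theta^i$ and disjoint sets $S_i$ with $P_{\theta^i}(S_i)>\Delta$.

Run an algorithm of effort $N$ on the test $\phi=0$. Some $S_i$ is visited with probability at most $N/n$. Until that set is visited, the algorithm behaves in the same way on the test $\mathbb I_{S_i}$, whose size exceeds $\Delta$. On that test, it therefore reports an interval containing $0$, and so missing the size, with probability at least $3/4-N/n$. This probability is at most $1/4$, so $N\ge n/2$. ∎
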